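# Near-Optimal Diagonal Preconditioning of the Extrapolated Proportional-Integral Projected Gradient Method from Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolated proportional-integral projected gradient method (xPIPG) allows one step size per block of variables and constraints. Let $\kappa^\star$ be the best condition number attainable with admissible step sizes in $[e^{-2R},e^{2R}]$. We give a randomized algorithm that attains $\kappa^\star$ within any fixed factor above one. It uses $\kappa^\star$ matrix-vector products, times a polynomial in $R$ and in logarithmic terms. With these step sizes and anchored restarts, xPIPG is as fast, up to a universal constant, as with the best step sizes in that range. This holds locally at a nondegenerate solution whose projection Jacobian is given. It holds globally, in the worst case over the constraint sets, when two submatrices of the KKT matrix are nonsingular. In particular, nonsingular linear systems can be solved at nearly the cost set by their best two-sided diagonal scaling in the range. For positive definite matrices, the cost of near-optimal diagonal scaling drops from $(\kappa^\star)^{3/2}$ to $(\kappa^\star)^{1/2}$ products, up to logarithmic factors.

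## I. Introduction

We consider the conic optimization problem

$$
\begin{array}{ll}\underset{z}{\text{minimize}} & \frac12 z^\top Pz+q^\top z\\ \text{subject to} & Hz-g\in\mathbb K,\quad z\in\mathbb D,\end{array}\tag{1}
$$

where $P\in\mathbb R^{n\times n}$ is positive semidefinite and $H\in\mathbb R^{m\times n}$. The convex set $\mathbb D$ and the convex cone $\mathbb K$ are Cartesian products of simple blocks.

Yu, Elango, Açıkmeşe, and Topcu introduced xPIPG, which solves (1) or detects its infeasibility using only projections and matrix-vector products [1]. They left open how to precondition the method and select its parameters on ill-conditioned problems. Rescaling each block by a scalar keeps the projections simple, and is equivalent to giving each block its own step size. This choice includes the ratio between the primal and dual step sizes.

Practical solvers make this choice by equilibration [2], [3] and heuristic weight updates [4], [5]. Neither approach guarantees a near-optimal condition number. Preconditioners designed for this family of methods use factorizations of $H$ or $P$ [6], [7]. Optimal scaling is a classical problem [8]. It can be solved by semidefinite programming [9]–[11], and an analogue for linear programs can be approximated by dense linear algebra [12]. These computations give up the main advantage of a factorization-free method.

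The closest results are due to Jambulapati et al. [13], [14]. For a positive definite matrix, they compute a near-optimal diagonal scaling with $\tilde O((\kappa^\star)^{3/2})$ products, whereas a solve with the scaled matrix takes $\tilde O(\sqrt{\kappa^\star})$. In [13], closing this gap is reduced to a conjectured semidefinite programming solver. We know of no comparable bound for indefinite matrices or for two-sided scaling.

The difficulty is that the condition number depends on the smallest singular values. Resolving those is as expensive as solving the badly scaled problem. We avoid this with a convex potential that charges each small singular value only logarithmically. Its gradient depends on the subspace of all singular values below a threshold, and hardly at all on how small they are. The gradient therefore costs about as much as a solve with the *optimally* scaled matrix, however bad the current scaling is.

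We prove the following results, in exact arithmetic and for step sizes in $[e^{-2R},e^{2R}]$. Here $\tilde O$ hides a polynomial in $R$ and in logarithmic terms.

1. Given a fixed number of projection Jacobians (for polyhedra, active sets), near-optimal step sizes can be found with $\tilde O(\kappa^\star)$ products (Theorem 1).
2. Near a nondegenerate solution with the given Jacobian, anchored xPIPG with these step sizes halves its error in $O(\kappa^\star)$ iterations. No admissible step sizes in the range are better by more than a constant factor (Theorem 2).
3. If two submatrices of the KKT matrix are nonsingular, no information about the solution is needed. Selecting the step sizes and solving (1) to accuracy $\epsilon$ then takes $\tilde O(\kappa^\star)+O(\kappa^\star\ln(1/\epsilon))$ products from any starting point (Theorem 3).
4. Near-optimal two-sided scaling of a nonsingular matrix takes $\tilde O(\kappa^\star)$ products. For a positive definite matrix it takes $\tilde O(\sqrt{\kappa^\star})$, which closes the gap above (Corollary 1).

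Several ingredients are known. Convexity under exponential scalings goes back at least to [15]; see also [16]. The $\ell_\infty$ geometry comes from matrix scaling [17], and log-determinant potentials are used for radial isotropic position [18]. Random probing is used for leverage scores in [19] and for equilibration in [20]. Linear convergence from error bounds and anchored restarts is standard [21]–[23]. Our main contribution is a potential that combines these tools without ever requiring an ill-conditioned solve.

## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_M^2=u^\top Mu$. The projection onto a closed convex set $\mathbb U$ is $\pi_{\mathbb U}$, its normal cone is $\mathcal N_{\mathbb U}$, and $\mathbb K^\circ$ is the polar cone of $\mathbb K$.

**Assumption 1.** The matrix $P$ is symmetric positive semidefinite. The set $\mathbb D$ is a product of nonempty closed convex sets, and $\mathbb K$ is a product of nonempty closed convex cones.

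Let $N=n+m$ and $\mathbb U=\mathbb D\times\mathbb K^\circ$. The factors of $\mathbb U$ divide $\mathbb R^N$ into *primal* and *dual blocks*, indexed by $b$. Define

$$
A=\begin{bmatrix}P&H^\top\\H&0\end{bmatrix},\quad \Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad c=\begin{bmatrix}q\\g\end{bmatrix},\quad F(u)=\Sigma Au+c+\mathcal N_{\mathbb U}(u).
$$

We call $A$ the KKT matrix. The operator $F$ is maximal monotone, and its zeros are the primal-dual solutions of (1).

A *step-size matrix* $\Gamma=\operatorname{diag}(\alpha,\beta)$ is a positive diagonal matrix that is constant on each block. One xPIPG iteration maps $\zeta=(\xi,\eta)$ to $T(\zeta)=(1-\rho)\zeta+\rho u$, where $u=(z,w)$ and

$$
z=\pi_{\mathbb D}[\xi-\alpha(P\xi+q+H^\top\eta)],\qquad w=\pi_{\mathbb K^\circ}[\eta+\beta(H(2z-\xi)-g)].
$$

The optimality conditions of these projections are

$$
M(\zeta-u)\in F(u),\qquad M=\Gamma^{-1}-A.\tag{2}
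$$

We call $\Gamma$ *admissible* if $M\succ0$. Since $-A\preceq\Sigma A\Sigma$, this is equivalent to $\|\Gamma^{1/2}A\Gamma^{1/2}\|<1$. By (2) and monotonicity, $\zeta\mapsto u$ is then firmly nonexpansive in $\|\cdot\|_M$, as in [1, Lem. 2]. Hence $T$ is nonexpansive for $\rho\in(0,2]$, and its fixed points are the zeros of $F$.

An *anchored cycle* of length $k$ computes

$$
\zeta^{j+1}=\tfrac1{j+2}\zeta^0+\tfrac{j+1}{j+2}T(\zeta^j),\qquad j=0,\dots,k-1.
$$

The next cycle starts from $\zeta^k$.

**Lemma 1** ([21]). *If $T$ is nonexpansive in $\|\cdot\|_M$ and $T(u^\star)=u^\star$, then $\|\zeta^k-T(\zeta^k)\|_M\le\frac2{k+1}\|\zeta^0-u^\star\|_M$.*

## III. Step-size selection from matrix-vector products

For a vector $d$ with one entry per block, let $E=\operatorname{diag}(e^{d_b}I)$ and $A_d=EAE$.

A *pattern* is a symmetric block-diagonal matrix $J$ such that $0\preceq J\preceq I$ and $G=\Sigma(I-J)+AJ$ is invertible. Its *sensitivity matrix* is $B_J=JG^{-1}$, which is symmetric because $G^\top J=JG$. If $J$ projects onto a set of coordinates, then $B_J$ is the inverse of the corresponding principal submatrix of $A$, padded with zeros.

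Fix a finite nonempty set $\mathcal J$ of patterns, and $R\ge1$ with $e^{2R}\ge\|A\|$. Define

$$
\kappa(d)=\max_{J\in\mathcal J}\|E^{-1}B_JE^{-1}\|,\qquad
\kappa^\star=\max\Big\{1,\ \min_{\|d\|_\infty\le R,\ \|A_d\|\le1}\kappa(d)\Big\}.\tag{3}
$$

We never form $B_J$ or multiply by it. Instead, let

$$
Z=J+E^2(I-J),\qquad J_d=JZ^{-1},\qquad G_d=\Sigma(I-J_d)+A_dJ_d.
$$

The matrices $J$, $E$, and $\Sigma$ commute, so $0\preceq J_d\preceq I$ and $G_dZ=EGE$. Therefore

$$
E^{-1}B_JE^{-1}=J_dG_d^{-1}.\tag{4}
$$

A *pass* consists of a product with $A$, a product with one $J_d$ or a projection onto $\mathbb U$, and $O(N)$ other operations. If $J$ is an orthogonal projector, then $J_d=J$. Otherwise $J_d$ is computed block by block.

Let $\theta\in(0,\frac13]$ be an accuracy and $\delta\in(0,1)$ a failure probability. Set

$$
\begin{gathered}
\Omega=(|\mathcal J|+1)N,\qquad p=\lceil\theta^{-1}\ln(100R\Omega)\rceil,\qquad \bar\Phi=9pR\Omega,\\
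\gamma=\frac1{200p^2R^2},\qquad \varepsilon_0=\frac1{800pR},\qquad \tau=\frac{\varepsilon_0}{3\sqrt{|\mathcal J|}}.
\end{gathered}
$$

For a guess $\kappa\ge1$ of $\kappa^\star$, let

$$
X=e^{-\theta}A_d,\qquad Y_J=e^{-\theta}\kappa^{-1}E^{-1}B_JE^{-1},\qquad h(y)=\frac{y^p}{y^p+\mathrm i},
$$

where $\mathrm i$ is the imaginary unit.

> **Algorithm 1** (step-size selection)
>
> For $\kappa=1,e^\theta,e^{2\theta},\dots$, set $d=-R\mathbf 1$ and repeat the following steps $1+\lceil2\gamma^{-1}\ln(100\bar\Phi)\rceil$ times.
>
> 1. Draw $\ell=\lceil32\varepsilon_0^{-2}\ln(8\Omega j^2/\delta)\rceil$ independent standard Gaussian vectors $x\in\mathbb R^N$, where this is the $j$-th execution of Step 1 overall.
> 2. Let $\hat\mu_b^+$ be the sample mean of $\|(X^px)_b\|^2$. If $\sum_b\hat\mu_b^+>2\bar\Phi$, go to the next $\kappa$.
> 3. For each $x$ and $J$, compute $v_J(x)$ with $\|v_J(x)-h(Y_J)x\|\le\tau$, as in Appendix B. Let $\hat\mu_b^-$ be the sample mean of $\sum_J\|v_J(x)_b\|^2$.
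> 4. If $\sum_b(\hat\mu_b^++\hat\mu_b^-)\le\frac14$, return $d-\frac\theta2\mathbf 1$ and $\bar\kappa=e^{2\theta}\kappa$.
> 5. Replace $d$ by $(1-\gamma)d+\gamma R\operatorname{sign}(\hat\mu^--\hat\mu^+)$.

The score $\hat\mu_b^+$ measures how much block $b$ contributes to directions near or beyond the stability limit. The score $\hat\mu_b^-$ measures its contribution to slowly converging directions. Step 5 is a conditional gradient step for the potential

$$
\Phi(d)=\operatorname{tr}X^{2p}+\sum_{J\in\mathcal J}\ln\det(I+Y_J^{2p}).\tag{5}
$$

The two terms grow at different rates on purpose. The power keeps $\|A_d\|$ bounded during the whole run. The logarithm makes the gradient a bounded function of $Y_J$, even when $\|Y_J\|$ is very large.

Write $\operatorname{tr}_b$ for the trace of diagonal block $b$. The exact scores are

$$
\mu_b^+=\operatorname{tr}_bX^{2p},\qquad \mu_b^-=\sum_J\operatorname{tr}_b\big(Y_J^{2p}(I+Y_J^{2p})^{-1}\big),\qquad \mu=\sum_b(\mu_b^++\mu_b^-).
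$$

**Lemma 2.** *The function $\Phi$ is convex, $\nabla\Phi=4p(\mu^+-\mu^-)$, and $\mu\le\Phi$. If $4p\|v\|_\infty\le1$, then*

$$
\Phi(d+v)\le\Phi(d)+\langle\nabla\Phi(d),v\rangle+22p^2\|v\|_\infty^2\Phi(d).\tag{6}
$$

*Proof.* See Appendix A.

The curvature in (6) is proportional to $\Phi$ itself. This gives linear convergence at a rate that depends on the dimension only through $p$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $L=\ln\frac{\Omega R\kappa^\star}{\theta\delta}$. With probability at least $1-\delta$, Algorithm 1 stops after*

$$
O\big(|\mathcal J|\,\kappa^\star R^4L^9\theta^{-7}\big)\tag{7}
$$

*passes, and its output $(d,\bar\kappa)$ satisfies*

$$
\|A_d\|\le1,\qquad \max\{1,\kappa(d)\}\le\bar\kappa\le e^{3\theta}\kappa^\star.\tag{8}
$$

*Proof.* See Appendix B.

The algorithm does not need to know $\kappa^\star$. We next show that $\kappa^\star$ determines the best possible speed of xPIPG.

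**Assumption 2.** The operator $F$ has a zero $u^\star$. The projection $\pi_{\mathbb U}$ is differentiable at $y^\star=u^\star-\Sigma Au^\star-c$, and its Jacobian $J$ there is a pattern.

Any such Jacobian is symmetric, block diagonal, and between $0$ and $I$. The last condition therefore only asks that $G$ be invertible.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal J=\{J\}$.*

*(i) Let $(d,\bar\kappa)$ satisfy (8). Take $\Gamma=\frac12E^2$, $\rho\in[1,2]$, and $k=\lceil28\bar\kappa\rceil$. Every anchored cycle of length $k$ that starts sufficiently near $u^\star$ satisfies*

$$
\|\zeta^k-u^\star\|_M\le\tfrac12\|\zeta^0-u^\star\|_M.\tag{9}
$$

*(ii) Take any admissible $\Gamma$ with diagonal entries in $[e^{-2R},e^{2R}]$, any $\rho\in(0,2]$, and any positive integer $k<(\kappa^\star-3)/72$. There are starting points $\zeta^0$ arbitrarily near $u^\star$ from which no sequence of $k$ evaluations of $T$ and convex combinations halves the $M$-distance to $u^\star$.*

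*Proof.* See Appendix C.

Part (ii) covers plain, averaged, anchored, and restarted xPIPG. Up to the factors in (7), finding near-optimal step sizes thus costs no more than halving the error once with the best ones.

**Remark 1.** If $\mathbb U$ is polyhedral, Assumption 2 makes $\pi_{\mathbb U}$ affine near $y^\star$. Then $J$ can be read off any sufficiently accurate iterate. A wrong pattern does not affect the guarantees of [1]. Indeed, after scaling by $E$, the selected step sizes are $\alpha=\beta=\frac12$, and the scaled $P$ and $H$ have norm at most one. So [1, Thm. 1], including infeasibility detection, applies to the unanchored iteration with $\rho\in(0,2)$.

For the next class of problems, two patterns known in advance dominate all others.

**Assumption 3.** Certain blocks are designated *free*, and their factors of $\mathbb U$ are whole spaces. These are unconstrained variables and equality constraints. Let $J^+$ project onto all primal blocks and the free dual blocks. Let $J^-$ project onto the free primal blocks and all dual blocks. The two corresponding principal submatrices of $A$ are nonsingular.

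**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, and let $\mathcal J=\{J^+,J^-\}$.*

*(i) The operator $F$ has a unique zero $u^\star$. With the parameters of Theorem 2(i), inequality (9) holds from every starting point. For $\theta=\frac13$ and $\epsilon\in(0,1)$, Algorithm 1 followed by anchored cycles finds $\zeta$ with $\|\zeta-u^\star\|\le\epsilon\|\zeta^0-u^\star\|$ in*

$$
O\big(\kappa^\star(R^4L^9+\ln(1/\epsilon))\big)\tag{10}
$$

*passes, with probability at least $1-\delta$.*

*(ii) For any $\Gamma$, $\rho$, and $k$ as in Theorem 2(ii), that lower bound holds for some problem with the same $P$, $H$, and designated free blocks.*

*Proof.* See Appendix D.

## IV. Examples

*Optimal control.* Consider the problem

$$
\begin{array}{ll}\text{minimize}&\sum_t\big(x_{t+1}^\top Q_tx_{t+1}+u_t^\top S_tu_t\big)\\ \text{subject to}&x_{t+1}=\mathsf A_tx_t+\mathsf B_tu_t,\quad u_t\in\mathbb D_t,\end{array}
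$$

over a finite horizon. Here $x_0$ is given, $Q_t\succeq0$, $S_t\succ0$, and each $\mathbb D_t$ is nonempty, closed, and convex.

Designate the states and the dynamics as free. The state columns of $H$ form an invertible block-triangular matrix, so the submatrix for $J^-$ is nonsingular. Moreover, $H$ has full row rank and $P$ is positive definite on $\ker H$, so the submatrix for $J^+$ is nonsingular. Theorem 3 therefore applies. The selected step sizes do not depend on $x_0$ or on the sets $\mathbb D_t$, so a model predictive controller computes them once.

The benchmark in [1] also has hard state and terminal constraints. For that benchmark only Theorem 2 is available.

*Linear systems.* Let $\operatorname{cond}$ denote the spectral condition number.

**Corollary 1.** *Each statement holds with probability at least $1-\delta$, with $L=\ln\frac{nR\kappa_0}{\theta\delta}$.*

*(i) Let $H\in\mathbb R^{n\times n}$ be nonsingular. Suppose that some diagonal $D_1,D_2$ with entries in $[e^{-R},e^R]$ satisfy $\|D_1HD_2\|=1$ and $\operatorname{cond}(D_1HD_2)=\kappa_0$. Then $O(\kappa_0R^4L^9\theta^{-7})$ products with $H$ and $H^\top$ suffice to find a two-sided diagonal scaling with condition number at most $e^{3\theta}\kappa_0$. The system $Hz=g$ can be solved to relative error $\epsilon$ with $O(\kappa_0(R^4L^9+\ln(1/\epsilon)))$ products in total.*

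*(ii) Let $P$ be symmetric with spectrum in $[1/C,1]$, and set $R=\max\{1,\frac12\ln C\}$. Let $\kappa_0$ be the minimum of $\operatorname{cond}(DPD)$ over all positive diagonal $D$. Then $O(\sqrt{\kappa_0}\,R^4L^9\theta^{-7})$ products with $P$ suffice to find $D$ with $\operatorname{cond}(DPD)\le e^{3\theta}\kappa_0$.*

*Proof.* See Appendix E.

*Comparison with equilibration.* Let $S$ be the $n\times n$ lower shift matrix. The matrix $H=I-S-S^2$ encodes the unstable dynamics $x_t=x_{t-1}+x_{t-2}$. Its inverse contains the $n$-th Fibonacci number, so $\operatorname{cond}(H)$ is exponential in $n$.

The $\ell_\infty$ equilibration of [2] leaves $H$ unchanged, and the scaling of [3] changes its condition number by a bounded factor. In contrast, $D=\operatorname{diag}(4^t)$ gives $D^{-1}HD=I-S/4-S^2/16$, whose condition number is below $2$. Here $R=O(\ln\operatorname{cond}(H))$ suffices. Algorithm 1 therefore attains a constant condition number with a number of products polylogarithmic in $\operatorname{cond}(H)$.

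## V. Conclusions

Near-optimal blockwise step sizes for xPIPG, within a prescribed range, can be found from matrix-vector products. The cost is nearly linear in the condition number that they attain.

The results have three limitations. The exponents in (7) are large, and we have not tested the algorithm numerically. Some matrices need $R$ proportional to their dimension, and then the overhead is polynomial in the dimension. Finally, outside Assumption 3 the guarantee is local, on a neighborhood that we do not quantify, and it requires the projection Jacobian at the solution. A global guarantee for degenerate conic programs remains open.

## Appendix A. Proof of Lemma 2

Let $f(x)$ be either $x^{2p}$ or $\ln(1+x^{2p})$, and let $s(x)=xf'(x)/(2p)$. Thus $s(x)$ is $x^{2p}$ or $x^{2p}/(1+x^{2p})$. In both cases $0\le s\le f$, which proves $\mu\le\Phi$.

For symmetric $V$ and $\Delta$, set $V(t)=e^{t\Delta}Ve^{t\Delta}$ and $\phi(t)=\operatorname{tr}f(V(t))$. Since $V'=\Delta V+V\Delta$,

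$$
\phi'(t)=4p\operatorname{tr}\big(\Delta\,s(V(t))\big),\qquad |\phi'(t)|\le4p\|\Delta\|\phi(t).\tag{11}
$$

Work in an orthonormal eigenbasis of $V(t)$, with eigenvalues $\lambda_i$. The derivative of $V\mapsto s(V)$ multiplies entry $(i,j)$ by the divided difference $s[\lambda_i,\lambda_j]$ [24, Ch. V]. Hence

$$
\phi''(t)=4p\sum_{i,j}\Delta_{ij}^2(\lambda_i+\lambda_j)\,s[\lambda_i,\lambda_j].
$$

For real $x$ and $y$,

$$
(x+y)\,s[x,y]=\frac{(x+y)^2}{\chi}\sum_{i=0}^{p-1}x^{2i}y^{2(p-1-i)},
$$

where $\chi=1$ in the first case and $\chi=(1+x^{2p})(1+y^{2p})$ in the second. This expression is nonnegative. Use $(x+y)^2\le2(x^2+y^2)$ and apply the weighted arithmetic-geometric mean inequality to each monomial. The expression is then at most

$$
2p(x^{2p}+y^{2p})/\chi\le2p\big(s(x)+s(y)\big).
$$

Since $\sum_j\Delta_{ij}^2\le\|\Delta\|^2$, it follows that

$$
0\le\phi''(t)\le16p^2\|\Delta\|^2\phi(t).\tag{12}
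$$

If $4p\|\Delta\|\le1$, then (11) gives $\phi(t)\le e\,\phi(0)$ on $[0,1]$. Taylor's formula and $8e<22$ yield

$$
\phi(1)\le\phi(0)+\phi'(0)+22p^2\|\Delta\|^2\phi(0).
$$

Apply these facts to $X$ with $\Delta=\operatorname{diag}(v_bI)$, and to each $Y_J$ with $-\Delta$. Summing proves the gradient formula, convexity, and (6). ∎

## Appendix B. Proof of Theorem 1

*Sampling.* We use the bound $\Pr(|\chi_\ell^2/\ell-1|>t)\le2e^{-\ell t^2/8}$ for $t\in(0,1)$ [25, Ex. 2.11]. Condition on the history before the $j$-th execution of Step 1. Consider the $2\Omega$ coordinates of $x$, of $X^px$, and of the real and imaginary parts of the vectors $h(Y_J)x$. Each is a centered Gaussian variable.

With probability at least $1-\delta/(2j^2)$, all their sample second moments have relative error at most $\varepsilon_0/2$. These failure probabilities sum to less than $\delta$. From now on, assume that no failure occurs. In particular, every sample satisfies $\|x\|^2\le2\ell N$.

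If Step 2 does not abandon the current guess, then $\operatorname{tr}X^{2p}\le3\bar\Phi$. The choice of $p$ gives

$$
\|X\|\le(27pR\Omega)^{1/(2p)}\le e^{1/2}e^{1/(2e)}<2,\qquad\text{so}\qquad\|A_d\|\le3.\tag{13}
$$

*Implementation of Step 3.* Fix $J$ and write $Y=Y_J$. Partial fractions give

$$
h(Y)=I-\frac1p\sum_{\omega^p=-\mathrm i}\omega\,(\omega I-Y)^{-1}.\tag{14}
$$

Each root $\omega=e^{\mathrm i\varphi}$ satisfies $1=|\sin p\varphi|\le p|\sin\varphi|$. Since $Y$ is symmetric, $\|(\omega I-Y)^{-1}\|\le p$. By (4),

$$
C_\omega:=\omega G_d-e^{-\theta}\kappa^{-1}J_d=(\omega I-Y)G_d.
$$

A product with $C_\omega$ or its adjoint takes $O(1)$ passes, and $\|C_\omega\|\le5$ by (13).

To bound the inverse, take any $y$ and let $v=G_dy$. Then $\|v\|\le p\|C_\omega y\|$, and

$$
\|J_dy\|=e^\theta\kappa\|\omega v-C_\omega y\|\le3p\kappa\|C_\omega y\|.
$$

The identity $y=J_dy+\Sigma(v-A_dJ_dy)$ now gives $\|y\|\le13p\kappa\|C_\omega y\|$. Therefore

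$$
\operatorname{cond}(C_\omega)\le65p\kappa.\tag{15}
$$

This bound involves the guess $\kappa$, not the current value $\kappa(d)$.

Apply the conjugate gradient method, started at zero, to the normal equations of $C_\omega y=x$. After $t$ iterations the residual is at most $2e^{-2t/\operatorname{cond}(C_\omega)}\|x\|$ [26, Secs. 6.11 and 8.3]. Hence $O(p\kappa L)$ passes give $y_\omega$ with

$$
\|C_\omega y_\omega-x\|\le\tau/p,\tag{16}
$$

provided that $\ln\ell=O(L)$, which we verify below. It follows that $\|G_dy_\omega-(\omega I-Y)^{-1}x\|\le\tau$. By (14), the vector

$$
v_J(x)=x-\frac1p\sum_\omega\omega G_dy_\omega
$$

has the required accuracy.

*Accuracy of the scores.* We have $h(Y)h(Y)^*=Y^{2p}(I+Y^{2p})^{-1}$. With exact solves, every score would therefore have relative error at most $\varepsilon_0/2$. If $\|\hat v-v\|\le\tau$, then

$$
\sum_b\big|\|\hat v_b\|^2-\|v_b\|^2\big|\le2\tau\|v\|+\tau^2\le\frac{\varepsilon_0}4\|v\|^2+\frac{5\tau^2}{\varepsilon_0}.
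$$

Averaging over the samples and summing over $J$ gives

$$
\|\hat\mu^+-\mu^+\|_1+\|\hat\mu^--\mu^-\|_1\le\varepsilon_0(\mu+1).\tag{17}
$$

*Correctness on return.* If the test in Step 4 succeeds, then (17) gives $\mu\le(\frac14+\varepsilon_0)/(1-\varepsilon_0)<\frac12$. Hence $\|X\|<1$ and $\|Y_J\|<1$ for every $J$. Subtracting $\frac\theta2\mathbf 1$ from $d$ multiplies $A_d$ by $e^{-\theta}$ and $\kappa(d)$ by $e^\theta$. The returned vector thus satisfies $\|A_d\|\le1$ and $\kappa(d)\le e^{2\theta}\kappa=\bar\kappa$.

*Termination.* Suppose that $\kappa\ge\kappa^\star$, and let $d^\star$ attain the minimum in (3). At $d^\star$, the matrices $X$ and $Y_J$ have norm at most $e^{-\theta}$. Therefore

$$
\Phi(d^\star)\le\Omega e^{-2p\theta}\le0.01.
$$

The initial point $d^0=-R\mathbf 1$ satisfies $0\le d^\star-d^0\le2R\mathbf 1$. So at $d^0$ we have $\|X\|\le1$ and $\|Y_J\|\le e^{4R}$, which gives $\Phi(d^0)\le\bar\Phi$.

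All iterates lie in the box $\|d\|_\infty\le R$. The point $\hat d=R\operatorname{sign}(\hat\mu^--\hat\mu^+)$ minimizes the inner product with the estimated gradient over this box. By (17) and Lemma 2,

$$
\begin{aligned}
\langle\nabla\Phi(d),\hat d-d\rangle&\le\langle\nabla\Phi(d),d^\star-d\rangle+8pR\varepsilon_0(\Phi(d)+1)\\
&\le\Phi(d^\star)-\Phi(d)+0.01(\Phi(d)+1)\\
&\le-0.99\,\Phi(d)+0.02.
\end{aligned}
$$

Step 5 moves by at most $2R\gamma$ in $\|\cdot\|_\infty$. Thus (6) applies, and its last term is at most $0.44\gamma\Phi(d)$. Consecutive iterates satisfy

$$
\Phi(d^{t+1})\le(1-\gamma/2)\Phi(d^t)+0.02\gamma.\tag{18}
$$

By induction $\Phi(d^t)\le\bar\Phi$, so Step 2 never abandons this guess. Inequality (18) also gives $\Phi(d^t)\le e^{-\gamma t/2}\bar\Phi+0.04$. At the last iteration this is at most $0.05$, and (17) makes the test in Step 4 succeed.

The algorithm therefore returns no later than the first guess $\kappa\ge\kappa^\star$. That guess is below $e^\theta\kappa^\star$, which proves (8).

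*Cost.* There are $O(L/\theta)$ guesses, and their sum is $O(\kappa^\star/\theta)$. Each guess uses $O(p^2R^2L)$ iterations, where $p=O(L/\theta)$. Hence $\ln j=O(L)$ and $\ell=O(p^2R^2L)$, so $\ln\ell=O(L)$. Each sample requires $p$ passes in Step 2, and $p|\mathcal J|$ solves of $O(p\kappa L)$ passes in Step 3. Multiplying these bounds gives (7). ∎

## Appendix C. Proof of Theorem 2

Let $r\in F(u)$, with $(u,r)$ tending to $(u^\star,0)$. The point $y=u+r-\Sigma Au-c$ satisfies $\pi_{\mathbb U}[y]=u$ and tends to $y^\star$. By Assumption 2,

$$
u-u^\star=J(y-y^\star)+o(\|y-y^\star\|),\qquad \Sigma r=G(y-y^\star)+o(\|y-y^\star\|).
$$

Since $G$ is invertible, $u-u^\star=B_J\Sigma r+o(\|r\|)$.

For a given $d$, use the *scaled coordinates* $E^{-1}u$ and $Er$, keeping the same symbols. In these coordinates $A$ becomes $A_d$ and $M$ becomes $EME$. The $M$-distances are unchanged, and by (4),

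$$
u-u^\star=Wr+o(\|r\|),\qquad W=J_dG_d^{-1}\Sigma,\qquad \|W\|=\kappa(d).\tag{19}
$$

*Part (i).* In scaled coordinates $M=2I-A_d$, so $I\preceq M\preceq3I$. Near $(u^\star,0)$, equation (19) gives

$$
\|u-u^\star\|\le2\bar\kappa\|r\|\qquad\text{whenever } r\in F(u).\tag{20}
$$

No iterate of the cycle is farther from $u^\star$ than $\zeta^0$ in $\|\cdot\|_M$. So if $\zeta^0$ is close enough to $u^\star$, we may apply (20) to the point $u$ computed from $\zeta^k$, with $r=M(\zeta^k-u)$. This gives $\|u-u^\star\|_M\le6\bar\kappa\|\zeta^k-u\|_M$. Since $\rho\ge1$, Lemma 1 yields

$$
\|\zeta^k-u^\star\|_M\le(1+6\bar\kappa)\|\zeta^k-u\|_M\le\frac{14\bar\kappa}{k+1}\|\zeta^0-u^\star\|_M.
$$

This proves (9).

*Part (ii).* Write $\Gamma=E^2$. Then $\|d\|_\infty\le R$ and $\|A_d\|<1$. Since $\kappa^\star>3$, we have $\kappa(d)\ge\kappa^\star$. In scaled coordinates $M=I-A_d$, so $0\prec M\preceq2I$. The matrix $M$ may be nearly singular, so we need a bound that does not involve $M^{-1}$.

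For any $r$, the vector $v=Wr$ satisfies $v=J_d(v-\Sigma A_dv+r)$ by the definition of $G_d$. Let $H_d$ be the lower left block of $A_d$. The primal and dual parts of $v-\Sigma A_dv+r$ are

$$
(Mv+r)_z\qquad\text{and}\qquad(Mv+r)_w+2H_dv_z.
$$

Since $J_d$ is block diagonal and $\|J_d\|,\|H_d\|\le1$, it follows that

$$
\|Wr\|\le3\|(I+MW)r\|.
$$

If $(I+MW)r=0$, then $Wr=0$ and hence $r=0$. Thus $I+MW$ is invertible, and so is $I+WM$. The matrix

$$
V=W(I+MW)^{-1}=(I+WM)^{-1}W
$$

has norm at most $3$. Combining $W=V+VMW$ with $W=V+WMV$ gives

$$
W=V+VM(I+WM)V.
$$

Let $\nu=\|M^{1/2}(I+WM)M^{-1/2}\|$. The last identity shows that $\kappa^\star\le\|W\|\le3+18\nu$. Therefore $k<\nu/4$.

Choose $a\ne0$ with $\|(I+WM)a\|_M=\nu\|a\|_M$. Let $\zeta^0=u^\star+t(I+WM)a$ with $t\downarrow0$, and let $u$ be computed from $\zeta^0$. Firm nonexpansiveness gives $\zeta^0-u=O(t)$. By (2) and (19),

$$
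\zeta^0-u^\star=(I+WM)(\zeta^0-u)+o(t).
$$

Hence $\zeta^0-u=ta+o(t)$, and

$$
\Delta:=\|T(\zeta^0)-\zeta^0\|_M\le\big(2/\nu+o(1)\big)\|\zeta^0-u^\star\|_M.
$$

If $\|\zeta-\zeta^0\|_M\le j\Delta$, then nonexpansiveness gives $\|T(\zeta)-\zeta^0\|_M\le(j+1)\Delta$. Convex combinations preserve such bounds. Every point reachable with $k$ evaluations is therefore within $k\Delta$ of $\zeta^0$. For small $t$, this is less than $\frac12\|\zeta^0-u^\star\|_M$. ∎

## Appendix D. Proof of Theorem 3

*Part (i).* We use the scaled coordinates of Appendix C and first show that

$$
\|u-u'\|\le\bar\kappa\|r-r'\|\qquad\text{for all } r\in F(u),\ r'\in F(u').\tag{21}
$$

Let $\mathbb V^+$ be spanned by the eigenvectors with positive eigenvalues of the submatrix of $A_d$ selected by $J^+$, padded with zeros. Define $\mathbb V^-$ in the same way from the negative eigenvalues for $J^-$.

Both submatrices are nonsingular. The quadratic form of $A_d$ is nonnegative on the primal space and zero on the dual space. Hence $\dim\mathbb V^+\ge n$ and $\dim\mathbb V^-\ge m$. By (8), all $v^\pm\in\mathbb V^\pm$ satisfy

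$$
\langle v^+,A_dv^+\rangle\ge\|v^+\|^2/\bar\kappa,\qquad \langle v^-,A_dv^-\rangle\le-\|v^-\|^2/\bar\kappa.
$$

The two subspaces therefore meet only at zero, and $\mathbb R^N=\mathbb V^+\oplus\mathbb V^-$.

Write $u-u'=v^++v^-$. Subtracting the two inclusions in (21) gives

$$
A_d(v^++v^-)+\Sigma\psi=\Sigma(r-r'),\tag{22}
$$

where $\psi$ is the difference of the normal vectors at $u$ and $u'$. This vector vanishes on the free blocks, and $\langle\psi_b,u_b-u_b'\rangle\ge0$ on every block.

On the other primal blocks $v^-$ vanishes, and on the other dual blocks $v^+$ vanishes. Consequently,

$$
\langle\Sigma\psi,v^+-v^-\rangle=\langle\psi,u-u'\rangle\ge0.
$$

Take the inner product of (22) with $v^+-v^-$. The cross terms cancel by symmetry of $A_d$, leaving

$$
\|v^+\|^2+\|v^-\|^2\le\bar\kappa\|r-r'\|\,\|v^+-v^-\|.
$$

By the parallelogram law, the left side is at least $\|v^++v^-\|\,\|v^+-v^-\|$. If $v^+=v^-$, both vectors vanish. Otherwise we divide by $\|v^+-v^-\|$. This proves (21).

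By maximal monotonicity, for each $t>0$ there is $u_t$ with $-tu_t\in F(u_t)$. Applying (21) to $u_t$ and $u_1$ shows that $u_t$ stays bounded as $t\downarrow0$. The graph of $F$ is closed, so any limit point is a zero of $F$. It is unique by (21).

Inequality (20) now holds globally, so the proof of Theorem 2(i) gives (9) from every starting point. Converting between the $M$-norm and the original Euclidean norm changes the relative error by a factor of at most $\sqrt3e^{2R}$. Thus $O(R+\ln(1/\epsilon))$ cycles suffice. Adding (7) gives (10).

*Part (ii).* Write $\Gamma=E^2$, and choose $J\in\{J^+,J^-\}$ that attains $\kappa(d)\ge\kappa^\star$. Let $c=0$, and let $\mathbb U$ be the range of $J$. Every factor of $\mathbb U$ is a whole space or $\{0\}$, and the designated free blocks remain whole spaces. Assumption 2 holds with $u^\star=0$ and Jacobian $J$.

The proof of Theorem 2(ii) uses $\kappa^\star$ only through the inequality $\|W\|\ge\kappa^\star$, so it applies unchanged. ∎

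## Appendix E. Proof of Corollary 1

*Part (i).* Take $P=0$, $q=0$, $\mathbb D=\mathbb R^n$, and $\mathbb K=\{0\}$, with every coordinate a free block. Then $J^+=J^-=I$. Writing $E=\operatorname{diag}(E_z,E_w)$, we have

$$
\|A_d\|=\|E_wHE_z\|,\qquad \kappa(d)=\|(E_wHE_z)^{-1}\|.
$$

The hypothesis gives $\|A\|\le e^{2R}$ and $\kappa^\star\le\kappa_0$. Theorem 1 provides the scaling. The zero of $F$ is $(H^{-1}g,0)$, so Theorem 3 with $\zeta^0=0$ provides the solution.

*Part (ii).* Take $m=0$, scalar blocks, and $\mathcal J=\{I\}$. Normalize an optimal $D$ so that the spectrum of $DPD$ lies in $[1/\kappa_0,1]$. Then $D_{jj}^2P_{jj}\in[1/\kappa_0,1]$. Since $P_{jj}\in[1/C,1]$ and $\kappa_0\le C$, we obtain $D_{jj}^2\in[1/C,C]$. Hence $\kappa^\star=\kappa_0$.

It remains to attain (16) faster. Here $C_\omega=\omega(A_d-\sigma^2I)$, where $\sigma^2=e^{-\theta}/(\kappa\omega)$. By (13), the spectrum of $A_d$ lies in $[0,3]$. Since $|\operatorname{Im}\sigma^2|\ge|\sigma|^2/p$,

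$$
|\operatorname{Im}\sigma|\ge\frac{|\sigma|}{2p}\ge\frac1{3p\sqrt\kappa}.
$$

Write $\sigma/2=\cos(s_1+\mathrm is_2)$ with $s_1,s_2$ real. Then $\sinh|s_2|\ge1/(6p\sqrt\kappa)$, so $|s_2|\ge1/(7p\sqrt\kappa)$.

Let $\mathcal T_{2t}$ be the Chebyshev polynomial of degree $2t$. It is even, so

$$
\Pi(\lambda)=\frac{\mathcal T_{2t}(\sqrt\lambda/2)}{\mathcal T_{2t}(\sigma/2)}
$$

is a polynomial of degree $t$. It satisfies $\Pi(\sigma^2)=1$, and $|\Pi|\le1/\sinh(2t|s_2|)$ on $[0,4]$.

The function $\Psi(\lambda)=(1-\Pi(\lambda))/(\omega(\lambda-\sigma^2))$ is therefore a polynomial of degree $t-1$. The vector $y_\omega=\Psi(A_d)x$ satisfies $x-C_\omega y_\omega=\Pi(A_d)x$. Hence (16) holds with $t=O(p\sqrt\kappa\,L)$.

The square roots of the guesses sum to $O(\sqrt{\kappa_0}/\theta)$. The count at the end of Appendix B now gives the stated bound. ∎

## References

[1] Y. Yu, P. Elango, B. Açıkmeşe, and U. Topcu, "Extrapolated proportional-integral projected gradient method for conic optimization," arXiv:2203.04188, 2022.

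[2] D. Ruiz, "A scaling algorithm to equilibrate both rows and columns norms in matrices," Tech. Rep. RAL-TR-2001-034, 2001.

[3] T. Pock and A. Chambolle, "Diagonal preconditioning for first order primal-dual algorithms in convex optimization," in *Proc. ICCV*, 2011.

[4] D. Applegate et al., "PDLP: A practical first-order method for large-scale linear programming," arXiv:2501.07018, 2025.

[5] H. Lu, Z. Peng, and J. Yang, "cuPDQPx: A GPU-accelerated restarted Halpern PDHG for large-scale convex quadratic programming," arXiv:2610.38706, 2026.

[6] G. M. Chari, Y. Yu, and B. Açıkmeşe, "Constraint preconditioning and parameter selection for a first-order primal-dual method applied to model predictive control," in *Proc. IEEE CDC*, 2024.

[7] A. G. Kamath, P. Elango, and B. Açıkmeşe, "Optimal preconditioning for online quadratic cone programming," *IEEE Control Syst. Lett.*, 2025.

[8] F. L. Bauer, "Optimally scaled matrices," *Numer. Math.*, vol. 5, 1963.

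[9] R. D. Braatz and M. Morari, "Minimizing the Euclidean condition number," *SIAM J. Control Optim.*, vol. 32, 1994.

[10] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[11] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou, "Optimal diagonal preconditioning," arXiv:2209.00809, 2022.

[12] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," arXiv:1912.06252, 2019.

[13] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, "Fast and near-optimal diagonal preconditioning," arXiv:2008.01722, 2020.

[14] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," in *Proc. NeurIPS*, 2023.

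[15] R. S. Sezginer and M. L. Overton, "The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[16] M. L. Doğan, A. Ergür, and E. Tsigaridas, "Optimal preconditioning is a geodesically convex optimization problem," preprint, 2025.

[17] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. FOCS*, 2017.

[18] A. Jambulapati, J. Li, and K. Tian, "Radial isotropic position via an implicit Newton's method," preprint, 2025.

[19] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[20] S. Diamond and S. Boyd, "Stochastic matrix-free equilibration," *J. Optim. Theory Appl.*, vol. 172, 2017.

[21] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, vol. 15, 2021.

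[22] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144, 2024.

[23] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.

[24] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[25] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge University Press, 2019.

[26] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
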